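# Root Causal Inference without a Single Causal Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Root causal genes are the genes whose expression is disturbed first on the way to disease. The consistency theorem for Transcriptome-Wide Root Causal Inference (TWRCI) recovers these genes, their direct causal variants and their causal graph when all patients share one graph and the library size tends to infinity. We remove both conditions. The population may contain an unknown number $K$ of hidden subtypes, each with its own graph, variant targets and nonparametric mechanisms. Suppose that each variant has at most one target and each target has at most $b$ variants. Under regularity conditions, counts of any fixed depth then identify all $K$ models once the posterior odds of any two subtypes depend on more than $(2K-2)(3b-2)$ variants. This threshold is exact for $b=1$ and within a factor of three for every $b$. Its optimal order becomes $Kb^2$ when variants may have several targets. For sparse networks with fixed margins, $O(\log p)$ individuals suffice to recover all $K$ graphs over $p$ variables. The case $K=1$ gives the conclusions of the TWRCI theorem without relevance, exchangeability or Lipschitz continuity.

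## 1 Introduction

A disease that acts through gene expression must begin at particular genes. Strobl and Gamazon [1] call these *root causal genes* and quantify their influence with the conditional root causal effect (CRCE). Their Theorem 1 states that TWRCI recovers the direct causal variants, the causal graph and the CRCEs for a phenotype and the genes that cause it. The model is one directed acyclic graph (DAG) with independent errors and one target per variant. The theorem also assumes faithfulness, relevance and exchangeability of a screened set of variants, Lipschitz conditional expectations, a conditional independence oracle and a diverging library size.

Patients with the same diagnosis need not share a DAG. An edge may be present in one subtype, absent in another and reversed in a third. The unrecorded subtype then confounds every gene whose mechanism varies, and the pooled graph can contain cycles. Strobl and Gamazon leave the relaxation of the single DAG constraint to future work.

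Existing results do not settle this problem. Methods for instruments with unknown targets now tolerate pleiotropy or general hidden confounding, but they assume one linear or partially linear DAG [2–5]. Count noise has been treated for one linear DAG under experimental interventions [6]. Methods for mixtures of DAGs recover a pooled summary of the graphs [7–9]. Results that separate the components require a known product structure [10–12], a known common DAG [13], or discrete variables with large alphabets and a sparsely separable union graph [14]. An unknown common DAG can be learned up to Markov equivalence [15]. To our knowledge, no earlier theorem identifies a different nonparametric DAG and variant annotation in each hidden subtype.

Our contributions are as follows:

1. We prove that a sum of $K$ well-separated functions with sparse factorizations has a unique shortest decomposition, even when every term factorizes in its own unknown way.
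2. We use this result to identify the number of subtypes and the annotation, DAG and CRCEs of each subtype at any fixed sequencing depth (Theorem 1).
3. We show that the required number of variants is optimal up to an absolute constant, and exactly optimal with one variant per gene (Proposition 1).
4. We replace the oracle by a sample of size logarithmic in the number of variants and genes when the networks are sparse (Theorem 2).

## 2 Results

### 2.1 Overview

#### 2.1.1 Setup

We observe variants $S$, sequencing counts $X$ and a phenotype $Y$. The true expression levels $\widetilde X$ and the subtype $Z$ are hidden. Each subtype has its own DAG, in which variants cause expression and both may cause $Y$.

We call our procedure Subtype Root Causal Inference (SRCI). It removes the count noise, separates the subtypes, and then annotates and reconstructs within each subtype.

#### 2.1.2 Separating the Subtypes

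Fix an expression profile and regard its density as a function of the genotype. Each subtype contributes a product with one factor per gene, so the density is a sum of $K$ products. Standard tensor uniqueness theorems do not apply directly, because the grouping of variants into factors is unknown and differs between terms.

We instead cancel the terms one at a time. A weighted contrast at a single variant removes one unwanted term and spares the term that we want to keep. Each contrast makes only a bounded number of other variants unusable, and that number does not grow with $K$. The total number of variants needed is therefore linear in $K$.

### 2.2 The separation thresholds are optimal in order

The table counts the variants on which the posterior odds of each pair of subtypes depend. Here $b$ bounds the number of variants that share a target with a given variant, including itself. The gene networks may be arbitrarily dense.

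| Annotation | Identification holds above | Identification can fail at |
|---|---|---|
| $b=1$ | $2K-2$ | $2K-2$ |
| One target per variant | $(2K-2)(3b-2)$ | $(2K-2)\,b$ |
| Several targets allowed | $(2K-2)(2b-1)^2$ | $(2K-2)\,b^2/8$ |

As an example, let the log expression of gene $i$ in subtype $z$ be Gaussian with mean $f_i^z(x)+\theta_i\cdot s$ and variance $\sigma_i^2$, where $f_i^z$ is an analytic function of the parent genes. Let the vectors $\theta_i$ have disjoint supports of size $b$, with any direct variants of $Y$ outside these supports. Let the subtypes have distinct frequencies that do not depend on genotype. Up to a term free of $s$, the log odds of $z$ against $z'$ equal

$$\sum_i(\theta_i\cdot s)\,\frac{f_i^{z'}(x)-f_i^z(x)}{\sigma_i^2}.$$

Every variant of every rewired gene therefore counts at almost every $x$. Hence $6K-6$ rewired genes per pair of subtypes suffice, regardless of $b$ and of the size of the transcriptome.

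### 2.3 Sparse networks need only logarithmically many individuals

When the gene networks are sparse, we can take the contrasts at genes instead of variants. The subtype may then depend arbitrarily on the genotype, as it does under population stratification. If linkage disequilibrium is also local, the argument uses only marginal distributions of $O(Kb)$ variables. Under fixed margins, this gives exact recovery of all graphs from $O(\log p)$ individuals without variable selection.

## 3 Discussion

We showed that root causal inference does not require patients to share a causal graph. With one subtype, SRCI needs only a subset of the assumptions of [1]. With several, it identifies each subtype's model and the posterior probability that a given patient belongs to it.

Several ingredients come from earlier work. Identifiability of Poisson mixtures is classical [16], and our counterexamples build on the threshold $2K-1$ for binomial mixtures [17]. Reading ancestry from the reach of instruments follows Li, Shen and Pan [2]. The case $b=1$ of Lemma 3 follows from the theorem of Lovitz and Petrov [12]. Gordon et al. [13] condition on disjoint Markov boundaries in a known graph. Distances between product terms and sums of products over different partitions appear in arithmetic circuit theory [18, 19]. Recovery of a single Markov field from small marginals appears in [20]. Our additions are the uniqueness bounds for unknown, term-specific factorizations, the lower bounds of matching order, and their causal consequences.

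The results have limitations. Hidden confounding among genes must be captured by finitely many subtypes, and each subtype must be acyclic. For $K\ge2$ we need positive continuous densities and a bound $b$. The thresholds concern the worst case, and we do not determine their exact constants for $b>1$. Theorem 2 covers annotations and graphs but not CRCE values, and its constant is not explicit. We make no claim of computational efficiency and report no experiments.

## 4 Methods

### 4.1 Background on Local Functions

Let $\Omega$ be a product of finitely many sets. Write $\omega^{k\leftarrow v}$ for the point $\omega$ with coordinate $k$ replaced by $v$. A function $F$ on $\Omega$ is *$b$-local* if it is a finite product $\prod_j f_j(\omega_{C_j})$ of positive factors and every neighborhood

$$N_F(k)=\{k\}\cup\bigcup_{C_j\ni k}C_j$$

has at most $b$ elements. It is a *$b$-block function* if the sets $C_j$ are also disjoint. We fix one such factorization for each function. Neighborhoods are symmetric: $l\in N_F(k)$ if and only if $k\in N_F(l)$. For fixed $v$, the ratio $F(\omega^{k\leftarrow v})/F(\omega)$ depends only on the coordinates in $N_F(k)$.

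Let $d(F,G)$ be the number of coordinates on which $F/G$ depends. This distance satisfies the triangle inequality and vanishes exactly when $F$ and $G$ are proportional.

### 4.2 Causal Modeling of Hidden Subtypes

We have $q$ variants $S$, $m$ nonnegative expression levels $\widetilde X$, an integrable phenotype $Y$ and a subtype $Z$ that takes $K$ values with positive probability. Given $Z=z$,

$$V=f_V^z(\mathrm{Pa}_z(V),E_V)\qquad\text{for every }V\in\widetilde X\cup\{Y\},$$

where $\mathrm{Pa}_z(V)\subseteq S\cup\widetilde X$ are the parents in a DAG $\mathbb G_z$. Within a subtype, the errors are mutually independent and independent of $S$. The variants may be dependent on one another. The edges leaving $S$ form the *annotation*.

Given all other variables, the counts are independent with $X_i\sim\mathrm{Pois}(\pi_i\widetilde X_i)$ for fixed $\pi_i>0$. This is the measurement model of [1] within one batch. We absorb $\pi_i$ into $\widetilde X_i$, which changes only the units of expression.

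A variant is *private* to a gene if that gene is its only child. Let $A_z(V)$ consist of all variants and all genes that are proper ancestors of $V$. We use two conditions within each subtype:

- **Anchoring.** Every gene has a private variant, whose identity is unknown.
- **Faithfulness.** For $V\in\widetilde X\cup\{Y\}$, we have $V\not\perp\!\!\!\perp S_k\mid S\setminus S_k$ when $S_k$ is an ancestor of $V$, and $V\not\perp\!\!\!\perp U\mid A_z(V)\setminus U$ when $U$ is a parent of $V$.

The model of [1] is anchored because every gene has a variant and no variant has two targets. Its d-separation faithfulness implies both dependences above.

To separate subtypes we also need the model to be **regular**. This means three things:

- $\mathbb P(Z=z,S=s)>0$ for every $z$ and $s\in\{0,1,2\}^q$.
- Expression ranges over an open box $\mathcal X$, on which every gene has a positive continuous density given its parents and the subtype.
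- The law of $Y$ given its parents and the subtype is weakly continuous in the expression levels.

For a regular model, put

$$F_z(x,s)=\mathbb P(Z=z\mid S=s)\,p(x\mid s,z).$$

Then $F_z/F_{z'}$ gives the posterior odds of two subtypes. A variant is *active* if some density $p(x\mid s,z)$ depends on it. Two variables are *linked* in subtype $z$ if they are equal, are adjacent or share a child in $\mathbb G_z$. We consider three settings, each with a constant $c$. The restrictions apply in every subtype.

- **A1.** $Z\perp\!\!\!\perp S$, each active variant is linked to at most $b$ active variants, and each variant has at most one child. Set $c=3b-2$.
- **A2.** As in A1, but variants may have several children. Set $c=(2b-1)^2$.
- **B.** Each variant and each gene is linked to at most $b$ genes, and $Z$ may depend on $S$. Set $c=(2b-1)^2$.

No setting limits the number of variants that act only on $Y$ in every subtype.

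In A1 and A2, we call the model **separated** if both of the following hold:

- For every $x$ in a dense subset of $\mathcal X$, we have $d(F_z(x,\cdot),F_{z'}(x,\cdot))>(2K-2)c$ for all $z\ne z'$.
- The set of $x$ at which the $K$ functions $F_z(x,\cdot)$ are pairwise distinct is connected.

In B, we call the model **separated** if $d(F_z(\cdot,s),F_{z'}(\cdot,s))>(2K-2)c$ for every $s$ and all $z\neq z'$.

### 4.3 Conditional Root Causal Effects

Fix a subtype $z$ and a gene $\widetilde X_i$ that causes $Y$ in it. Let $T$ contain the variants that cause $Y$ or are dependent on $Y$ in this subtype. Let $P_i$ contain the private variants of gene $i$, and let $D$ consist of its parent genes together with $T\setminus P_i$. Define

$$\Gamma_i^z=\mathbb E(Y\mid\widetilde X_i,D,Z=z)-\mathbb E(Y\mid D,Z=z).\tag{1}$$

Set $\Gamma_i^z=0$ for the other genes. With one subtype and one target per variant, (1) is the CRCE of [1].

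The causal interpretation survives pleiotropy. Within the subtype, the errors other than $E_i$ are independent of $(E_i,P_i)$ given $D$. They remain so given $\widetilde X_i$ as well, since $\widetilde X_i$ is a function of $(E_i,P_i,D)$. The phenotype is a function of those other errors, $D$ and $\widetilde X_i$. The first term of (1) therefore equals $\mathbb E(Y\mid E_i,P_i,D,Z=z)$.

### 4.4 Algorithm

#### 4.4.1 Strategy Overview

Algorithm 1 operates on the population distribution, as is appropriate for Fisher consistency. All proofs appear in the Supplementary Materials.

> **Algorithm 1** Subtype Root Causal Inference (SRCI)
>
> **Input:** the law of $(S,X,Y)$, a setting and $b$
>
> **Output:** $K$, the subtype frequencies, the graphs $\mathbb G_z$ and the CRCEs $\Gamma^z$
>
> 1. Recover the law of $(S,\widetilde X,Y)$ by Laplace inversion.
> 2. Among the regular models in the setting that have this law, choose one with the fewest subtypes. Keep its subtype frequencies and subtype laws. Skip this line if the population is assumed homogeneous.
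> 3. Recover each $\mathbb G_z$, including its annotation, by Lemma 5.
> 4. Compute each $\Gamma^z$ from (1).

#### 4.4.2 Removing Measurement Error

**Lemma 1.** *(a) The law of $(S,X,Y)$ determines the law of $(S,\widetilde X,Y)$. (b) Let $X(t)$ be the total counts from $t$ conditionally independent sequencing runs. For every integrable function $H$ of $(Z,S,\widetilde X)$, we have $\mathbb E(H\mid X(t),S)\to\mathbb E(H\mid\widetilde X,S)$ almost surely as $t\to\infty$.*

#### 4.4.3 Separating the Subtypes

In the next two lemmas, either all functions are $b$-local and $c=(2b-1)^2$, or all are $b$-block functions on a finite $\Omega$ and $c=3b-2$. Their factorizations may all differ.

**Lemma 2.** *(Elimination) If $d(F,G_a)>(a-1)c$ for $a=1,\dots,n$, then $F$ is not in the linear span of $G_1,\dots,G_n$.*

The requirement increases with $a$, so $G_1$ only has to be non-proportional to $F$. This lets us compare the true decomposition with competitors that satisfy no separation condition.

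**Lemma 3.** *(Uniqueness) Suppose that $d(F_z,F_{z'})>(2K-2)c$ for all $z\ne z'$, and that*

$$\sum_{z=1}^{K}F_z=\sum_{z=1}^{K^*}F_z^*\qquad\text{with }K^*\le K.$$

*Then $K^*=K$, and the two sums have the same terms up to order.*

Lemma 3 applies at one expression profile or one genotype at a time. The next result aligns the labels and includes the phenotype.

**Lemma 4.** *Consider two regular models in the same setting, with the same $b$ and the same law of $(S,\widetilde X,Y)$. Suppose that the first is separated and has $K$ subtypes, while the second has at most $K$. Then they have the same law of $(Z,S,\widetilde X,Y)$ up to relabeling of $Z$.*

#### 4.4.4 Annotation and Causal Graph Discovery

**Lemma 5.** *In an anchored and faithful subtype $z$, let*

$$R_k=\{V\in\widetilde X\cup\{Y\}:V\not\perp\!\!\!\perp S_k\mid S\setminus S_k\}.$$

*The descendants of $\widetilde X_i$, including itself, form the intersection of all sets $R_k$ that contain $\widetilde X_i$. Moreover, $U\in A_z(V)$ is a parent of $V$ if and only if $V\not\perp\!\!\!\perp U\mid A_z(V)\setminus U$.*

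Combining these steps gives the main result.

**Theorem 1.** *(Fisher consistency) Let every subtype be anchored and faithful. Assume that either*

1. *$K=1$ and Line 2 is skipped, or*
2. *the model is regular and separated in setting A1, A2 or B, with $K$ unknown.*

*Then, at any fixed sequencing depth, SRCI identifies $K$ and the subtype frequencies. Up to relabeling of the subtypes, it also identifies in every subtype the exact set of direct causal variants of each gene and of $Y$, the entire DAG over $\widetilde X\cup\{Y\}$, and the CRCE functions.*

*Each patient's posterior mean $\mathbb E(\Gamma_i^Z\mid X,S)$ is identified as well. It converges almost surely to $\mathbb E(\Gamma_i^Z\mid\widetilde X,S)$ as sequencing runs accumulate. When $K=1$, this limit is the patient's own CRCE.*

Case 1 contains the conclusions of Theorem 1 of [1]. SRCI does not screen variables, so it needs neither relevance nor exchangeability.

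#### 4.4.5 Sharpness

**Proposition 1.** *Let $K\ge2$ and $b\ge1$. Theorem 1 becomes false if "$>(2K-2)c$" in the definition of separation is replaced by "$\ge(2K-2)b$" in A1, or by "$\ge(2K-2)b^2/8$" in A2. In each case there are two observationally equivalent populations with $K$ subtypes such that a gene causes $Y$ in every subtype of one, but not in every subtype of the other. The connectedness condition cannot be dropped, however large the distances are.*

#### 4.4.6 Sample Complexity

Let $p=q+m+1$. Fix $K_0$, $b$, $L$, a margin $\kappa\in(0,1]$ and a nondegenerate compact interval $I\subset(0,\infty)$. Let variants take values in $\{0,1,2\}$, expression levels in $I$, and $Y$ in $\{0,1\}$. For a positive density $Q$ of all $p$ variables, define

$$\ell_k^Q(\omega,v)=\log\frac{Q(\omega^{k\leftarrow v})}{Q(\omega)},\qquad d_\varepsilon(Q,Q')=\#\{k:\|\ell_k^Q-\ell_k^{Q'}\|_\infty>\varepsilon\}.$$

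For $j\ne k$, let $J_{kj}(Q)$ be the largest absolute change in $\ell_k^Q$ caused by changing coordinate $j$ alone. Call $Q$ *admissible* if it is $b$-local and $\log Q$ is $L$-Lipschitz in each coordinate.

Write $Q_z$ for the density of $(S,\widetilde X,Y)$ given $Z=z$, and assume the following:

- **C1.** $K\le K_0$. Every subtype is anchored, has at most one child per variant, has frequency at least $\kappa$ and has an admissible density.
- **C2.** $d_\kappa(Q_z,Q_{z'})>(2K-2)(2b-1)^2$ for all $z\ne z'$.
- **C3.** $J_{kj}(Q_z)\ge\kappa$ when $k$ is a variant and $j$ is its target or a parent gene of its target. The same holds when $k$ is the phenotype and $j$ is one of its parent genes.

Condition C3 is a quantitative form of faithfulness. The subtype may depend on the genotype.

**Theorem 2.** *There are an estimator and a constant $C=C(K_0,b,L,\kappa,I)$ with the following property. Under C1–C3, for any $\delta\in(0,1)$, at least $C\log(p/\delta)$ independent observations of $(S,X,Y)$ suffice for the estimator to return $K$ and the annotation and DAG of every subtype with probability at least $1-\delta$. The order $\log p$ is necessary when $b\ge3$, $L$ is large enough and $\kappa$ is small enough.*

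## 5 Supplementary Materials

### 5.1 Proofs

**Lemma 1** (measurement error).

*Proof.* (a) For $u\in(0,1)^m$ and any Borel set $A$,

$$\mathbb E\Big[1_{\{(S,Y)\in A\}}\prod_i(1-u_i)^{X_i}\Big]=\mathbb E\big[1_{\{(S,Y)\in A\}}e^{-u\cdot\widetilde X}\big].$$

The right side is the Laplace transform of a finite measure on $[0,\infty)^m$. It is analytic on $(0,\infty)^m$, so its values on $(0,1)^m$ determine the transform and hence the measure.

(b) Given $X(t)$, the division of the counts among the $t$ runs is multinomial and does not depend on $(Z,S,\widetilde X)$. Therefore

$$\mathbb E(H\mid X(t),S)=\mathbb E(H\mid X(1),\dots,X(t),S).$$

By martingale convergence, this tends to the conditional expectation given $S$ and all runs. The runs determine $\widetilde X=\lim_t X(t)/t$, and they are independent of $(Z,S)$ given $\widetilde X$. The limit is thus $\mathbb E(H\mid\widetilde X,S)$. $\square$

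**Lemma 2** (elimination).

*Proof.* A *probe* consists of a point $\omega$, coordinates $k_1,\dots,k_n$ and values $v_1,\dots,v_n$ such that, with $U_a=N_F(k_a)\cup N_{G_a}(k_a)$:

- (i) $k_{a'}\notin U_a$ whenever $a'\ne a$;
- (ii) for every $a$, the numbers $\varphi_a=F(\omega^{k_a\leftarrow v_a})/F(\omega)$ and $\gamma_a=G_a(\omega^{k_a\leftarrow v_a})/G_a(\omega)$ differ.

*Step 1: a probe suffices.* For $B\subseteq\{1,\dots,n\}$, let $\omega^B$ result from the replacements $k_a\leftarrow v_a$ for $a\in B$. By (i), whenever $a\notin B$,

$$F(\omega^{B\cup\{a\}})=\varphi_aF(\omega^B),\qquad G_a(\omega^{B\cup\{a\}})=\gamma_aG_a(\omega^B).\tag{2}$$

Define the linear functional

$$\lambda(H)=\sum_B H(\omega^B)\prod_{a\notin B}(-\gamma_a).$$

Pairing $B$ with $B\cup\{a\}$ and using (2) gives $\lambda(G_a)=0$ for every $a$. In contrast,

$$\lambda(F)=F(\omega)\prod_a(\varphi_a-\gamma_a)\ne0.\tag{3}$$

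Hence $F$ is not in the span of the $G_a$.

*Step 2: a probe for local functions.* Choose $k_1,k_2,\dots$ in order, so that $F/G_a$ depends on $k_a$ and $U_a$ is disjoint from the earlier sets. The earlier sets contain at most $(a-1)(2b-1)$ coordinates. By symmetry of neighborhoods, each of those coordinates lies in $N_F(k)\cup N_{G_a}(k)$ for at most $2b-1$ values of $k$. At most $(a-1)(2b-1)^2<d(F,G_a)$ choices are excluded, so $k_a$ exists.

Since $F/G_a$ depends on $k_a$, some point and some value $v_a$ satisfy (ii) for this $a$. That condition involves only the coordinates in $U_a$. The sets $U_a$ are disjoint, so one point satisfies (ii) for all $a$. Disjointness also gives (i).

*Step 3: a probe for block functions.* Choose the $k_a$ in order so that $F/G_a$ depends on $k_a$ and

$$k_a\notin N_F(k_{a'})\cup N_{G_{a'}}(k_{a'})\cup N_{G_a}(k_{a'})\qquad\text{for all }a'<a.$$

The three sets share $k_{a'}$, so their union has at most $3b-2$ elements. The choice is therefore possible, and symmetry gives (i).

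The sets $U_a$ may now overlap, so we enlarge the space to obtain (ii). Replace each coordinate set by the simplex of probability vectors on it, and extend every function $H$ by

$$\bar H(\mu)=\sum_{\omega\in\Omega}H(\omega)\prod_k\mu_k(\omega_k).$$

This extension is linear in $H$, preserves positivity and preserves factorizations over disjoint sets. It thus suffices to find a probe for the extended functions.

For a suitable vertex $v_a$ of the $k_a$-th simplex, the polynomial

$$\bar F(\mu^{k_a\leftarrow v_a})\,\bar G_a(\mu)-\bar F(\mu)\,\bar G_a(\mu^{k_a\leftarrow v_a})$$

is nonzero at some vertex $\mu$. A finite product of polynomials that do not vanish identically on a convex set does not vanish identically there. Any point at which the product of these $n$ polynomials is nonzero satisfies (ii). $\square$

**Lemma 3** (uniqueness).

*Proof.* Fix $z$. List the starred functions in order of increasing distance from $F_z$, followed by the other unstarred functions. The list has at most $2K-1$ entries, and its span contains $F_z$. By Lemma 2, the entry at some position $a_z$ is at distance at most $(a_z-1)c\le(2K-2)c$ from $F_z$.

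That entry must be starred, by the separation hypothesis. Hence $a_z\le K^*\le K$, and at least $a_z$ starred terms lie within distance $(a_z-1)c\le(K-1)c$ of $F_z$.

By the triangle inequality, the balls of radius $(K-1)c$ around $F_1,\dots,F_K$ are disjoint. It follows that

$$K\le\sum_z a_z\le K^*\le K.$$

Thus $K^*=K$ and every $a_z=1$, so each $F_z$ has its own starred term at distance zero. After reordering, $F_z^*=t_zF_z$ for constants $t_z$, and $\sum_z(1-t_z)F_z=0$. Lemma 2 shows that the $F_z$ are linearly independent. Every $t_z$ therefore equals one. $\square$

**Lemma 4** (subtype laws).

*Proof.* The case $K=1$ is immediate, so let $K\ge2$. Mark the second model with stars. Both models have the same box $\mathcal X$, which is the interior of the support of $\widetilde X$. By continuity, $\sum_zF_z=\sum_zF_z^*$ at every $(x,s)$.

*Step 1: expression in settings A1 and A2.* Since $Z\perp\!\!\!\perp S$, the function $F_z(x,\cdot)$ is a constant times one factor per gene. Inactive variants can be held fixed in these factors. The function is therefore $b$-local, and it is a $b$-block function in A1. The same holds for $F_z^*(x,\cdot)$. Lemma 3 gives $K^*=K$ and shows that the closed sets

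$$C_\sigma=\{x:F^*_{\sigma(z)}(x,\cdot)=F_z(x,\cdot)\text{ for all }z\},$$

indexed by permutations $\sigma$, cover a dense subset of $\mathcal X$. There are finitely many of them, so they cover $\mathcal X$.

Let $\mathcal X_0$ be the set on which the $F_z(x,\cdot)$ are distinct. It is dense and connected, and the sets $C_\sigma\cap\mathcal X_0$ are disjoint. One $C_\sigma$ therefore contains $\mathcal X_0$, and hence all of $\mathcal X$.

*Step 2: expression in setting B.* Each $F_z(\cdot,s)$ and $F_z^*(\cdot,s)$ is $b$-local on $\mathcal X$. Lemma 3 gives $K^*=K$ and permutations $\sigma_s$ with $F^*_{\sigma_s(z)}(\cdot,s)=F_z(\cdot,s)$.

Let $s$ and $s'$ differ at one variant. The ratio $F_z(\cdot,s)/F_z(\cdot,s')$ depends only on the genes linked to that variant, so the distance between these two functions is at most $b$. The same holds in the starred model. If $\sigma_s(z)=\sigma_{s'}(z')$, the triangle inequality gives

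$$d(F_z(\cdot,s),F_{z'}(\cdot,s))\le2b\le(2K-2)c.$$

Separation forces $z=z'$. Hence $\sigma_s=\sigma_{s'}$, and the permutation does not depend on $s$.

*Step 3: the phenotype.* We may now relabel so that $F_z^*=F_z$. The two models then have the same active variants. For a bounded continuous function $\psi$, put

$$h_z(x,s)=\mathbb E(\psi(Y)\mid\widetilde X=x,S=s,Z=z).$$

Equality of the observed laws gives, for every $\varepsilon$,

$$\sum_zF_z(1+\varepsilon h_z)=\sum_zF_z^*(1+\varepsilon h_z^*).$$

In A1 and A2, fix the inactive variants and a point $x$ in the dense set. In B, fix $s$. The parents of $Y$ are mutually linked, so for small $\varepsilon>0$ all terms are $b$-local in the remaining coordinates. In A1 they are $b$-block functions. Dependence on a coordinate is witnessed by an inequality at two points, so the pairwise distances on the left do not decrease for small $\varepsilon$.

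Lemma 3 thus matches the terms by a permutation. Some permutation occurs along a sequence $\varepsilon\to0$, and it must be the identity because the $F_z$ are distinct. Therefore $h_z=h_z^*$. Continuity extends this equality to every $x$. Since $\psi$ was arbitrary, the conditional laws of $Y$ agree. $\square$

**Lemma 5** (annotation and graph).

*Proof.* If $S_k$ is not an ancestor of $V$, then $V$ is a function of $S\setminus S_k$ and the errors. The errors are independent of $S$, so $V\notin R_k$. Faithfulness gives the converse. Hence $R_k$ is the set of descendants of $S_k$ in $\widetilde X\cup\{Y\}$.

Every $R_k$ that contains $\widetilde X_i$ contains all of its descendants, and a private variant of $\widetilde X_i$ gives exactly this set. This proves the first claim and determines every $A_z(V)$.

If $U\in A_z(V)$ is not a parent of $V$, then $V$ is a function of $A_z(V)\setminus U$ and $E_V$. The error $E_V$ is independent of $A_z(V)$, so $V\perp\!\!\!\perp U\mid A_z(V)\setminus U$. Faithfulness again gives the converse. $\square$

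**Theorem 1** (Fisher consistency).

*Proof.* Line 1 recovers the law of $(S,\widetilde X,Y)$ by Lemma 1(a). In case 1, this is the law of the only subtype. In case 2, the true model is a candidate in Line 2, so the chosen model has at most $K$ subtypes. Lemma 4 shows that it has exactly $K$ and has the true law of $(Z,S,\widetilde X,Y)$ up to relabeling.

Lemma 5 recovers each $\mathbb G_z$ from its subtype law. The law and graph determine $T$, $P_i$ and $D$, and hence the function (1). Together with the Poisson measurement model, they determine all posterior distributions given $(X,S)$. The convergence claim is Lemma 1(b) with $H=\Gamma_i^Z$, which is integrable because $Y$ is. $\square$

**Proposition 1** (sharpness).

*Proof.* *Construction.* Put $n=2K-2$. Take a gene $0$ with one private variant, and $n$ groups of $t$ genes with $\beta$ private variants each. Let $a_i\in[0,1]$ be half the average genotype of the private variants of gene $i$. All variants are uniform, mutually independent and independent of $Z$.

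Give each pair $i<j$ within a group one shared variant. It *points to* $i$ if it equals $0$, to $j$ if it equals $2$, and to neither if it equals $1$. Let $g_i=1$ if all shared variants of gene $i$ point to $i$, and let $g_i=0$ otherwise. In particular, $g_i\equiv1$ when $t=1$. At most one $g_i$ in each group is nonzero.

Write $\widetilde X_i=2+u_i$ with $u_i\in(-1,1)$. In a subtype with parameter $\theta\in[0,1]$, let $u_i$ have conditional density $(1+u_i\mu_i)/2$, where

$$\mu_0=\frac{a_0}{4},\qquad\mu_i=\frac{a_i+\theta g_i(a_i+u_0)}{4}\quad(i\ge1).$$

Let $Y$ be Bernoulli with mean $(1+u_1)/2$.

These mechanisms are regular and anchored. The conditional mean of $u_i$ is $\mu_i/3$. Thus the mean of each variable given its parents depends on every parent, and its mean given $S$ depends on every ancestral variant. Faithfulness follows. Gene $0$ causes $Y$ exactly when $\theta>0$.

*Equivalence.* At each genotype, the joint density is a polynomial in $\theta$ of degree at most $n$. Its finite difference of order $n+1$ vanishes. Give $\theta_j=j/(n+1)$ the weight $2^{-n}\binom{n+1}{j}$ for $0\le j\le n+1$. The mixture over even $j$ then equals the mixture over odd $j$. Each has $K$ subtypes, and only the first contains $\theta=0$.

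*Distances.* Take $\theta\ne\theta'$ and a gene $i\ge1$ with $u_i\ne0$. When $g_i=1$, its contribution to the odds is a ratio of two affine functions of $a_i$. Their coefficient determinant is, up to sign,

$$\frac{u_i}{4}(\theta-\theta')\Big(1-\frac{u_iu_0}{4}\Big)\ne0.$$

The odds therefore depend on each private variant of gene $i$.

When $g_i=a_i=1$, the contribution of the group differs from one because $1+u_0>0$. Setting any shared variant of gene $i$ to $1$ makes all $g_j$ in the group zero, and the contribution becomes one. The odds thus depend on each shared variant too.

All pairwise distances are consequently at least $n\big(t\beta+\binom t2\big)$ on a dense set. Two functions $F_z(x,\cdot)$ can coincide only where $u_i=0$ for every $i\ge1$. This subspace has codimension at least two, so the connectedness condition holds.

For A1, take $t=1$ and $\beta=b$, which gives distance at least $nb$. For A2, take $\beta=1$ and $t=\lfloor(b+1)/2\rfloor$. Each variant is then linked to at most $2t-1\le b$ variants, and the distance is at least $nt(t+1)/2\ge nb^2/8$.

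*Connectedness.* Take $t=1$, $\beta=b$, any number of groups, and two equally frequent subtypes with

$$\mu_i=\frac{a_i\pm(u_0-\frac12)}{4}\qquad(i\ge1).$$

The odds depend on every variant of every group on a dense set. Replacing $u_0-\frac12$ by $|u_0-\frac12|$ swaps the two terms where $u_0<\frac12$, so it leaves the mixture unchanged. Both models are faithful, because the means of $u_0$ and $|u_0-\frac12|$ vary with $a_0$. The CRCE of gene $0$ is affine in $u_0$ in the first model but not in the second. $\square$

**Theorem 2** (sample complexity).

*Proof.* Put $c=(2b-1)^2$, $r=(2K_0-1)(2b-1)$, $\varepsilon=\kappa/5$ and $\Lambda=L\max(2,|I|)$. An admissible density has $|\ell_k|\le\Lambda$. The density of one coordinate given all others is therefore at least

$$\rho=e^{-\Lambda}/\max(3,|I|).$$

By averaging, the same bound holds given any subset of the others. By the chain rule, every marginal density of at most $r$ coordinates is at least $\rho^r$. Define

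$$\eta=\kappa\rho^r\Big(\frac{\varepsilon e^{-\Lambda}}{1+e^{\Lambda}}\Big)^{2K_0-1}.$$

*Step 1: small marginals determine the components.* Suppose that a mixture of $K^*\le K$ admissible densities $Q_z^*$ matches every true marginal density of at most $r$ coordinates with uniform error below $\eta$. We claim that $K^*=K$ and that $d_\varepsilon(Q_z,Q_z^*)=0$ after reordering.

Fix $z$. List the starred densities by increasing $d_\varepsilon$ from $Q_z$, followed by the other true densities. Call the entries $G_1,\dots,G_n$, where $n\le2K-1$. Suppose that $d_\varepsilon(Q_z,G_a)>(a-1)c$ for all $a$.

Apply Step 2 of the proof of Lemma 2, choosing each $k_a$ among the coordinates counted by $d_\varepsilon(Q_z,G_a)$. This gives a probe with $|\log\varphi_a-\log\gamma_a|>\varepsilon$, and hence $|\varphi_a-\gamma_a|\ge\varepsilon e^{-\Lambda}$.

The set $U=\bigcup_aU_a$ has at most $r$ elements. Equations (2) hold with the same constants for all values of the coordinates outside $U$, so they also hold for the marginals on $U$. Apply $\lambda$ to the difference of the two mixture marginals. Every component except $Q_z$ vanishes. By (3), the result has magnitude at least $\kappa\rho^r(\varepsilon e^{-\Lambda})^n$. The absolute coefficients of $\lambda$ sum to at most $(1+e^\Lambda)^n$, which contradicts the error bound $\eta$.

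Some position $a_z$ therefore satisfies $d_\varepsilon(Q_z,G_{a_z})\le(a_z-1)c$. This entry is starred by C2. For any density $Q$,

$$d_\kappa(Q_z,Q_{z'})\le d_\varepsilon(Q_z,Q)+d_\varepsilon(Q,Q_{z'}),$$

because $2\varepsilon\le\kappa$. The $d_\varepsilon$-balls of radius $(K-1)c$ around the true densities are thus disjoint. The counting argument of Lemma 3 gives $K^*=K$ and $a_z=1$ for every $z$, which proves the claim.

*Step 2: counts determine small marginals stably.* Fix a set of at most $r$ coordinates. The probability densities on it whose logarithms are $L$-Lipschitz in each coordinate form a compact set in the uniform norm, by the Arzelà–Ascoli theorem. This set contains the marginals of all admissible mixtures, since the inequality

$$Q(\omega^{k\leftarrow v})\le e^{L|v-\omega_k|}Q(\omega)$$

survives mixing and marginalization.

A *pattern* specifies the observed genotypes, counts or phenotype on the chosen coordinates. Each pattern probability is a continuous function of the latent density. By Lemma 1(a), applied to these coordinates, the pattern probabilities distinguish distinct densities.

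The pairs of densities at uniform distance at least $\eta$ form a compact set. Hence there are $M$ and $\tau>0$ such that every such pair differs by more than $2\tau$ on some pattern whose counts are at most $M$. Only finitely many combinations of coordinate types occur, so $M$ and $\tau$ can be chosen independently of $p$.

*Step 3: the estimator.* Consider all patterns on at most $r$ coordinates with counts at most $M$. There are at most $\{(p+1)(M+3)\}^r$ of them. Choose an admissible mixture with the fewest components whose pattern probabilities are all within $\tau$ of the empirical frequencies. Return an arbitrary answer if none exists.

By Hoeffding's inequality and a union bound, the true mixture meets this requirement with probability at least $1-\delta$ once the sample size is at least $C\log(p/\delta)$. On that event the chosen mixture has at most $K$ components, and its pattern probabilities are within $2\tau$ of the truth. Steps 2 and 1 give $K^*=K$ and

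$$|J_{kj}(Q_z^*)-J_{kj}(Q_z)|\le2\varepsilon<\kappa/2\qquad\text{for all }z\text{ and }j\ne k.$$

*Step 4: reading off the graphs.* Fix a subtype. The *family* of a gene or of $Y$ consists of that vertex and its parent genes. If $k$ is a variant and $j$ is a gene or $Y$, the DAG factorization gives $J_{kj}=0$ unless $j$ lies in the family of the target of $k$. By C3, thresholding the estimated $J_{kj}$ at $\kappa/2$ recovers this family. It returns the empty set if $k$ has no target. The same threshold recovers the parent genes of $Y$. The variants of $Y$ are those whose recovered family contains $Y$.

It remains to decide which member of each gene family is the child. Start with $W=\emptyset$, and maintain the property that $W$ contains the parent genes of all its members. If a family has exactly one member outside $W$, that member is the child, since otherwise the whole family would lie in $W$. Add it to $W$.

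While some gene remains outside $W$, the earliest such gene in a causal order has a family of this kind. Anchoring ensures that this family was recovered. The process therefore determines every child, and with it the DAG and the annotation.

*Step 5: the lower bound.* Take $K=1$ and independent uniform variants. Give each gene one private variant, no parent genes and the same fixed positive smooth mechanism. Let $Y$ have a single parent, chosen among the $m$ genes and the $q-m$ remaining variants. Let its success probability be affine in that parent, with minimum $1/4$ and maximum $3/4$.

These $q$ models satisfy C1–C3 when $b\ge3$, $L$ is large enough and $\kappa$ is small enough. They share the law of $(S,\widetilde X,X)$, so their pairwise Kullback–Leibler divergences are at most $\log3$ per individual. Since $q\ge(p-1)/2$, Fano's inequality shows that recovery with probability at least $1/2$ requires a sample size of order at least $\log p$. $\square$
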